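# Scalarization and convergence under Minkowski averaging in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Minkowski averages of a compact subset of $\mathbb R^d$ converge to its convex hull. We ask what this implies for set optimization with the order defined by the Minkowski difference. First, we show that the values of the scalarization $I_e^m$ on the $N$-fold sums of two compact sets can form any subadditive sequence in $\mathbb R\cup\{+\infty\}$ with a linear lower bound, and no other. Second, for $d\ge2$, continuous compact-valued objectives and a compact feasible set without isolated points, we determine all families of approximate solution sets of the averaged and convexified problems. They are exactly the families of nonempty relatively open sets that decrease under divisibility of $N$, where every integer divides the index $\infty$ of the convexified problem. In particular, Painlevé-Kuratowski convergence can fail, even when all values are star bodies. Finally, for two finite sets, the scalarization is either always infinite or has a rate given by the rational convex hull. We give a criterion for which case occurs, and on the real line we characterize the sequences that finite sets produce.

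**Keywords:** set optimization; Minkowski difference; scalarization; Painlevé-Kuratowski convergence; iterated sumset

**Mathematics Subject Classification:** 90C31, 49J53, 52A20, 11B13

## 1. Introduction

In set optimization a decision $x$ is judged by a set $F(x)$ of outcomes, and under the set criterion of Kuroiwa [1] these sets are compared as wholes; see [2] for the general theory. Karaman et al. [3] defined an order $\le^m$ through the Minkowski difference, together with a scalarization $I_e^m$. In this order, one set precedes another if it can be moved into the other by a vector of the ordering cone.

The stability of solution sets has been studied for several set orders. Han et al. [4] obtained Painlevé-Kuratowski convergence of approximate solution sets under convexity and continuity assumptions. Ansari et al. [5] gave convergence results for $\le^m$ when the objective and the feasible set are perturbed. Li and Yang [6] introduced approximate $m$-minimal solutions and described them through $I_e^m$. They also observed that $I_e^m$ is subadditive under Minkowski addition [6, Proposition 3.2(iv)].

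Repeated Minkowski addition has a literature of its own. By the theorems of Shapley, Folkman and Starr [7] and of Emerson and Greenleaf [8], the averages of a compact set approach its convex hull; see the survey [9]. Meyer [10] determined when adding a large multiple of a convex set makes a compact set exactly convex. For finite sets, the eventual size and structure of iterated sums are described in [11–13]. In the opposite direction, Fox, Kravitz and Zhang [14] prescribed any finite initial segment of the differences between the cardinalities of two iterated sumsets, and Schmeling and Shmerkin [15] prescribed the Hausdorff dimensions of iterated sumsets. Aubrun and Nechita [16] and Fritz [17] compared $N$-fold sums of random variables in the stochastic order.

The subadditivity found in [6] suggests a question joining these subjects. If a decision is taken $N$ times, its possible average outcomes form the set
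$$F_N(x)=\tfrac1N\big(F(x)+\dots+F(x)\big).$$
For continuous compact-valued $F$ on a compact set, $F_N$ converges uniformly to the convexified objective $\operatorname{co}F$. *How do the scalarization and the approximate $m$-minimal solutions of the averaged problem depend on $N$, and do they converge to those of the convexified problem?* To our knowledge this has not been asked before.

Subadditivity imposes a few immediate restrictions, and we prove that there are essentially no others. Theorem 3.3 characterizes the sequences of scalarization values for compact sets. Theorem 4.1 characterizes the families of approximate solution sets when $d\ge2$ and the feasible set is compact without isolated points. For instance, a point can solve the $N$th problem exactly when $N$ is $1$ or a prime. For finite values there is a limit theorem, but it involves the rational convex hull in place of the real one (Theorem 5.2).

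Section 2 fixes notation and records the restrictions just mentioned. Section 3 treats the scalarization, Section 4 the solution sets, and Section 5 problems with finite values.

## 2. Preliminaries

Let $X$ be a real normed space and $Y=\mathbb R^d$, with closed Euclidean unit ball $\mathbb B$. Fix a closed convex pointed cone $K\subseteq Y$ and $e\in\operatorname{int}K$. Put $\mathbb N=\{1,2,\dots\}$. For $A\subseteq Y$ we distinguish the dilate $tA=\{ta:a\in A\}$ from the iterated sum
$$A[N]=A+\dots+A\quad(N\text{ terms}),\qquad A[0]=\{0\}.$$
A *star body* is a compact set that is star-shaped with respect to every point of some open ball. Continuity of a compact-valued map refers to the Hausdorff metric.

The Minkowski difference is $B\dot-A=\{v:v+A\subseteq B\}$. Following [3], $A\le^mB$ means that $B\dot-A$ meets $K$, and
$$I_e^m(A,B)=\inf\{t\in\mathbb R:A\le^m te+B\}.$$
The function $\varphi(v)=\min\{t:v+te\in K\}$ is finite, sublinear and Lipschitz. It satisfies $\varphi(te)=-t$, and $\varphi(v)<t$ if and only if $v+te\in\operatorname{int}K$; see [2]. Directly from the definitions,
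$$I_e^m(A,B)=\inf\{\varphi(v):v\in B\dot-A\},\qquad\inf\emptyset=+\infty.$$
For nonempty compact sets $A,B$ we write
$$D_N=B[N]\dot-A[N],\qquad I_N=I_e^m(A[N],B[N]),\qquad S=\{N\in\mathbb N:D_N\ne\emptyset\},$$
and display the arguments $(A,B)$ when needed. The scalarization of the two averages is $I_N/N$.

**Lemma 2.1.** *Let $A,B\subseteq Y$ be nonempty and compact.*

*(i) $D_M+D_N\subseteq D_{M+N}$, and hence $I_{M+N}\le I_M+I_N$.*

*(ii) $D_N\subseteq N(\operatorname{co}B\dot-\operatorname{co}A)$, and hence $I_N/N\ge I_e^m(\operatorname{co}A,\operatorname{co}B)>-\infty$.*

*Proof.* Part (i), which is essentially [6, Proposition 3.2(iv)], follows by adding two inclusions. For (ii), take convex hulls in $v+A[N]\subseteq B[N]$ and note that $\operatorname{co}B\dot-\operatorname{co}A$ is bounded. □

Thus $S$ is closed under addition. Every nonempty subset of $\mathbb N$ with this property is finitely generated and contains all large multiples of its greatest common divisor. We shall also use the following form of the Shapley-Folkman-Starr theorem.

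**Lemma 2.2.** [7, 9] *If $B\subseteq Y$ is nonempty and compact, then $N\operatorname{co}B\subseteq B[N]+d\operatorname{diam}(B)\,\mathbb B$ for every $N\in\mathbb N$.*

Let $G\subseteq X$ be nonempty and let $F:G\to2^Y$ have nonempty compact values. Put $F_N(x)=\frac1NF(x)[N]$ for $N\in\mathbb N$ and $F_\infty(x)=\operatorname{co}F(x)$. For $N\in\mathbb N\cup\{\infty\}$ consider
$$(\mathrm{SOP}^N)\qquad\min\ F_N(x)\quad\text{s.t. }x\in G.$$

**Definition 2.3.** [6] Let $x\in G$.

(i) For $\epsilon>0$, $x$ is an *$\epsilon$-$m$-minimal approximate solution* of $(\mathrm{SOP}^N)$ if there are no $y\in G$ and $v\in\epsilon e+K$ with $v+F_N(y)\subseteq F_N(x)$.

(ii) For $\epsilon\ge0$, $x$ is a *weak $\epsilon$-$m$-minimal approximate solution* if there are no such $y$ and $v$ with $v\in\epsilon e+\operatorname{int}K$.

We denote the two solution sets by $E^N(\epsilon)$ and $W^N(\epsilon)$. In [6], part (i) also requires $F_N(y)\ne F_N(x)$. This is automatic here, since a nonempty compact set contains no nontrivial translate of itself.

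For subsets $U_N$ of $X$, the Painlevé-Kuratowski lower limit $\operatorname{Li}U_N$ consists of the limits of sequences $x_N\in U_N$, and the upper limit $\operatorname{Ls}U_N$ consists of the limits along subsequences.

## 3. Scalarization for iterated Minkowski sums

We first construct a compact set of reals in which prescribed numbers are sums of prescribed lengths, with control over all other additive relations. The tool is the standard one of choosing rationally independent numbers. To retain compactness, we make them accumulate at two points only.

**Lemma 3.1.** *Let $V\subseteq\mathbb R$ be a countable $\mathbb Q$-linear subspace and let $\kappa>0$. Let $(n_\beta,z_\beta)$ be a family in $\mathbb N\times V$ such that $|z_\beta|\le\kappa n_\beta$ and each integer equals $n_\beta$ for only finitely many $\beta$. Then there are reals $p<-\kappa$, $q>\kappa$ and $b_{\beta,i}$, $1\le i\le n_\beta$, such that:*

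*(a) $\sum_ib_{\beta,i}=z_\beta$ for every $\beta$;*

*(b) $p$, $q$ and all $b_{\beta,i}$ with $i<n_\beta$ have $\mathbb Q$-linearly independent images in $\mathbb R/V$;*

*(c) $\operatorname{dist}(b_{\beta,i},\{p,q\})\le(q-p+1)/n_\beta$.*

*In particular, the set $B$ of all these numbers is compact and countable.*

*Proof.* Choose $p<-\kappa$ and $q>\kappa$ independent modulo $V$, and treat the indices $\beta$ one after another. Write $n=n_\beta$. Since $np\le z_\beta\le nq$, there are $c_1,\dots,c_n\in\{p,q\}$ for which $\eta=z_\beta-\sum c_i$ satisfies $|\eta|\le q-p$.

For $i<n$, choose $b_{\beta,i}$ within $1/n^2$ of $c_i+\eta/n$ and outside the $\mathbb Q$-span of $V$ and the numbers already chosen. This is possible because that span is countable. Define $b_{\beta,n}$ by (a). It lies within $1/n$ of $c_n+\eta/n$, so (b) and (c) hold. By (c), $B$ is bounded and can accumulate only at $p$ and $q$. □

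We call the symbols $p,q,b_{\beta,i}$ *letters*, and regard them as distinct even if two have the same value. A *word* is a finite multiset of letters. Its *length* is its number of letters and its *value* is their sum. Thus $B[N]$ is the set of values of words of length $N$. The *block* $\beta$ is the word $b_{\beta,1},\dots,b_{\beta,n_\beta}$, of length $n_\beta$ and value $z_\beta$. A word is *complete* if it can be partitioned into blocks, with repetitions allowed.

**Lemma 3.2.** *In the setting of Lemma 3.1, the following assertions hold.*

*(i) Every word with value in $V$ is complete.*

*(ii) Let $\alpha\in V$, and let $\pi:V\to\mathbb Q$ be $\mathbb Q$-linear with $\pi(\alpha)=1$ and $0\le\pi(z_\beta)\le n_\beta$ for all $\beta$. Suppose that words $\mu,\nu$ of length $N$ have values $w$ and $w+N\alpha$. Then both are complete, every block of $\mu$ has $\pi(z_\beta)=0$, and every block of $\nu$ has $\pi(z_\beta)=n_\beta$.*

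*Proof.* Define the *remainder* of a word by removing as many blocks as possible. This is unambiguous because different blocks have no common letter.

Suppose that the values of two words differ by an element of $V$. By (a), $b_{\beta,n_\beta}\equiv-\sum_{i<n_\beta}b_{\beta,i}$ modulo $V$. So (b) shows that the difference of the two multiplicity functions vanishes at $p$ and $q$ and is constant on each block. Hence the two words have the same remainder. Comparison with the empty word proves (i).

In (ii), let $r$ be the length of the common remainder. Cancelling it and applying $\pi$ gives
$$N=\sum_{\beta\text{ in }\nu}\pi(z_\beta)-\sum_{\beta\text{ in }\mu}\pi(z_\beta)\le\sum_{\beta\text{ in }\nu}n_\beta=N-r.$$
Thus $r=0$ and equality holds term by term. □

We can now show that Lemma 2.1 lists all the restrictions on the sequence $(I_N)$.

**Theorem 3.3.** *For a sequence $(a_N)_{N\in\mathbb N}$ in $\mathbb R\cup\{+\infty\}$, the following are equivalent.*

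*(i) There are nonempty compact sets $A,B\subseteq Y$ with $I_e^m(A[N],B[N])=a_N$ for all $N$.*

*(ii) $a_{M+N}\le a_M+a_N$ for all $M,N$, and $\inf_Na_N/N>-\infty$.*

*When (ii) holds, one can take $A$ with two points and $B$ countable. If $d\ge2$, one can instead take both sets to be star bodies.*

*Proof.* Lemma 2.1 gives (i)⇒(ii). Assume (ii). The set $S_0=\{n:a_n<\infty\}$ is empty or a finitely generated semigroup. Subadditivity therefore bounds $a_n/n$ from above on $S_0$, and it is bounded from below by assumption.

Let $V_0$ be the $\mathbb Q$-span of the finite $a_n$. Choose $\alpha\in(0,1)\setminus V_0$, put $V=V_0\oplus\mathbb Q\alpha$, and let $\pi$ be the coefficient of $\alpha$. Apply Lemma 3.1 to the pairs
$$(n,\,-a_n+j\alpha),\qquad n\in S_0,\ 0\le j\le n,$$
to obtain $B\subseteq\mathbb R$. Put $A=\{0,\alpha\}$, so that $A[N]=\{0,\alpha,\dots,N\alpha\}$.

If $N\in S_0$, the blocks of length $N$ show that $-a_N\in D_N(A,B)$. Conversely, let $w\in D_N(A,B)$. Then $w$ and $w+N\alpha$ belong to $B[N]$. By Lemma 3.2(ii),
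$$w=-a_{n_1}-\dots-a_{n_k}\qquad\text{with }n_i\in S_0,\quad n_1+\dots+n_k=N.$$
Hence $N\in S_0$ and $w\le-a_N$. For the subsets $Ae$ and $Be$ of $Y$ we have $D_N(Ae,Be)=D_N(A,B)e$. Since $\varphi(we)=-w$, it follows that $I_N(Ae,Be)=a_N$ for all $N$.

Now let $d\ge2$. For large $\rho$, the sets $A'=Ae+\rho\mathbb B$ and $B'=Be+\rho\mathbb B$ are unions of balls containing a common neighborhood of $0$, so they are star bodies. Clearly $D_N(Ae,Be)\subseteq D_N(A',B')$. Conversely, suppose that
$$v+A[N]e+N\rho\mathbb B\subseteq B[N]e+N\rho\mathbb B.$$
For each unit vector $u\perp e$, maximizing $\langle\cdot,u\rangle$ gives $\langle v,u\rangle\le0$. Hence $v\in\mathbb Re$. Comparing the points of both sides at which $\langle\cdot,u\rangle=N\rho$ now gives $v+A[N]e\subseteq B[N]e$. Thus $I_N(A',B')=a_N$. □

**Example 3.4.** If $(t_N)$ is bounded and nonincreasing, then $a_N=Nt_N$ satisfies (ii). So the scalarizations of the averages can converge arbitrarily slowly. Taking $a_N=0$ on a subsemigroup of $\mathbb N$ and $a_N=+\infty$ elsewhere shows that every subsemigroup is of the form $\{N:A[N]\le^mB[N]\}$.

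Two interior conditions together restore the behavior that Lemma 2.2 suggests. The proof uses the familiar device of absorbing the Shapley-Folkman error in a ball; compare [8, 18].

**Proposition 3.5.** *Let $A,B\subseteq Y$ be nonempty and compact. Suppose that some $B[r]$ has nonempty interior and that $\operatorname{co}B\dot-\operatorname{co}A$ has nonempty interior. Then $I_N=NI_e^m(\operatorname{co}A,\operatorname{co}B)+O(1)$ as $N\to\infty$.*

*Proof.* Some $B[n_0]$ contains a ball of radius $d\operatorname{diam}B$, with center $c$ say. By Lemma 2.2, $B[N]\supseteq c+(N-n_0)\operatorname{co}B$ for $N>n_0$. Let $v$ minimize $\varphi$ on $\operatorname{co}B\dot-\operatorname{co}A$, and let $v_0+\eta\mathbb B$ be a ball in this set. Choose $n_1\in\mathbb N$ with $n_0\operatorname{co}A\subseteq n_1\eta\mathbb B$. For $N>n_0+n_1$,
$$A[N]\subseteq(N-n_0-n_1)\operatorname{co}A+n_1(\operatorname{co}A+\eta\mathbb B).$$
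Hence $c+(N-n_0-n_1)v+n_1v_0\in D_N$, and $I_N\le N\varphi(v)+O(1)$. Lemma 2.1(ii) gives the lower bound. □

**Remark 3.6.** (i) Neither interior condition suffices alone. The star bodies in Theorem 3.3 satisfy the first. For $d=1$, the countable sets satisfy the second if we take $\kappa\ge1$.

(ii) For the lower set less relation $B\subseteq A+K$, the corresponding scalarization is $\max_{b\in B}\min_{a\in A}\varphi(b-a)$. It is Lipschitz in the Hausdorff metric, so by Lemma 2.2 its values on the averages always converge to the convexified value, with error $O(1/N)$. Theorem 3.3 therefore has no counterpart for that relation.

(iii) The comparison theorems in [16, 17] give domination for all large $N$ under strict inequalities, as Proposition 3.5 does. Theorem 3.3 assumes no strictness. It is close in spirit to [14], but it concerns containment, and it prescribes the whole infinite sequence.

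## 4. Convergence of the solution sets under averaging

We now pass from two sets to a whole optimization problem. We use the convention that every $M\in\mathbb N$ divides $\infty$.

**Theorem 4.1.** *Let $d\ge2$ and $\epsilon>0$, and let $G\subseteq X$ be nonempty, compact and without isolated points. For subsets $U_N\subseteq G$, $N\in\mathbb N\cup\{\infty\}$, the following are equivalent.*

*(i) There is a continuous map $F$ on $G$ with nonempty compact values in $Y$ such that $E^N(\epsilon)=U_N$ for all $N\in\mathbb N\cup\{\infty\}$.*

*(ii) Every $U_N$ is nonempty and open in $G$, and $U_N\subseteq U_M$ whenever $M$ divides $N$.*

*When (ii) holds, $F$ can be chosen so that its values are star bodies and $W^N(\epsilon')=U_N$ for all $N$ and all $\epsilon'\in[0,\epsilon]$.*

*Proof.* Fix a linear functional $\ell$ with $\ell\ge0$ on $K$ and $\ell(e)=1$. Then $\ell>0$ on $\operatorname{int}K$. For any linear functional $\psi$, the number $\max\psi(F_N(x))$ does not depend on $N$. Hence
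$$v+F_N(y)\subseteq F_N(x)\quad\Longrightarrow\quad\psi(v)+\max\psi(F(y))\le\max\psi(F(x)).\tag{4.1}$$

(i)⇒(ii). Each $F_N$ is continuous with uniformly bounded values. So the triples $(x,y,v)\in G\times G\times(\epsilon e+K)$ with $v+F_N(y)\subseteq F_N(x)$ form a compact set. Its first projection is $G\setminus E^N(\epsilon)$, and therefore $E^N(\epsilon)$ is open in $G$. By (4.1), $E^N(\epsilon)$ contains every minimizer of $x\mapsto\max\ell(F(x))$. If $M$ divides $N$, Lemma 2.1 shows that $v+F_M(y)\subseteq F_M(x)$ implies $v+F_N(y)\subseteq F_N(x)$. Thus $E^N(\epsilon)\subseteq E^M(\epsilon)$.

(ii)⇒(i). Since $F$ may be multiplied by a positive constant, we can assume $\epsilon=1/2$. Put $C_N=G\setminus U_N$. These sets are closed, and $C_M\subseteq C_N$ whenever $M$ divides $N$. If $C_\infty=\emptyset$, the constant map $F=\mathbb B$ works. Assume $C_\infty\ne\emptyset$.

The plan is to choose, for each $n\in\mathbb N$, a point $y_n$ that dominates the points of $C_n$ in the $N$th problem exactly when $n$ divides $N$. The other values of $F$ will interpolate continuously without creating further domination.

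*Step 1: construction.* Since $U_\infty$ is open and $G$ has no isolated points, there are distinct points $y_1,y_2,\dots,y_\infty$ in $U_\infty$ with $y_n\to y_\infty$. They form a compact set $H$ disjoint from $C_\infty$. Choose $\alpha_1,\alpha_2,\dots,\alpha_\infty\in(0,1)$ with $\alpha_n\to\alpha_\infty$ such that these numbers and $1$ are linearly independent over $\mathbb Q$. Let $V$ be their $\mathbb Q$-span, including $1$. By Tietze's theorem there is a continuous $\alpha:G\to[0,1]$ with $\alpha(y_n)=\alpha_n$ for all $n\le\infty$. Put
$$\tau(x)=\frac{3\operatorname{dist}(x,H)}{\operatorname{dist}(x,H)+\operatorname{dist}(x,C_\infty)},\qquad\delta_n(x)=\min\Big\{\frac1n,\operatorname{dist}(x,C_n)\Big\}\quad(n\in\mathbb N),$$
where $\operatorname{dist}(x,\emptyset)=+\infty$. Then $\tau^{-1}(0)=H$, $\tau^{-1}(3)=C_\infty$ and $\delta_n^{-1}(0)=C_n$.

Apply Lemma 3.1 with $\kappa=2$ to the family
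$$\beta=(n,j),\qquad n_\beta=n,\qquad z_\beta=n+j\alpha_n\qquad(n\in\mathbb N,\ 0\le j\le n).$$
Let $L>2$ be the largest absolute value of a letter.

Choose $u\ne0$ with $\ell(u)=0$, and a linear functional $h$ with $h(e)=0$ and $h(u)=1$. Write $(s,t)$ for the point $se+tu$, and put
$$Q(x)=\{(0,0),\ (\alpha(x),0),\ (1,1)\}.$$
For $r\in[0,1]$, let $Q'(x,r)$ consist of:

- the segment $[-L,L]\times\{1\}$;
- the points $(b,r\delta_n(x))$, where $n\in\mathbb N$ and $b$ is a letter of the block $(n,n)$;
- the points $(b,0)$, for all other letters $b$.

This set is compact, by Lemma 3.1(c) and $\delta_n\le1/n$. It depends continuously on $(x,r)$, because all $\delta_n$ are $1$-Lipschitz and bounded by $1$.

With $\tau=\tau(x)$ and $c(\tau)=1+(L-1)\min\{1,2\tau-2\}$, define
$$\Phi(x)=\begin{cases}\{(\tau+(1-\tau)s,\ (2+\tau)t):(s,t)\in Q(x)\},&0\le\tau\le1,\\[2pt]\{c(\tau)\}\times\{0,\ 5-2\tau\},&1\le\tau\le2,\\[2pt]\{((3-\tau)L+(\tau-2)s,\ (\tau-1)t):(s,t)\in Q'(x,\tau-2)\},&2\le\tau\le3.\end{cases}$$
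The first two formulas give $\{1\}\times\{0,3\}$ at $\tau=1$, and the last two give $\{L\}\times\{0,1\}$ at $\tau=2$. So $\Phi$ is continuous. Put $F(x)=\Phi(x)+\rho\mathbb B$, where $\rho>\max\{\|z\|:z\in\Phi(x),\ x\in G\}$. The values of $F$ are star bodies, and the inequality in (4.1) holds with $\Phi$ in place of $F$.

*Step 2: if $N\le\infty$, $v+F_N(y)\subseteq F_N(x)$ and $\ell(v)>0$, then $y\in H$ and $x\in C_\infty$.* Call $\max\psi-\min\psi$ the $\psi$-width of a set. The values of $\Phi$ have the following data.

| Range of $\tau$ | $\max\ell$ | $\ell$-width | $h$-width |
|---|---|---|---|
| $[0,1]$ | $1$ | $1-\tau$ | $2+\tau$ |
| $[1,2]$ | $c(\tau)$ | $0$ | $5-2\tau$ |
| $[2,3]$ | $L$ | $2L(\tau-2)$ | $\tau-1$ |

By (4.1), $\max\ell(\Phi(y))<\max\ell(\Phi(x))$. Hence $\tau(y)<\tau(x)$, $\tau(y)<3/2$ and $\tau(x)>1$. Adding (4.1) for $\psi$ and $-\psi$ shows that no width of $\Phi(y)$ exceeds the corresponding width of $\Phi(x)$.

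Suppose $\tau(x)\le2$. The $\ell$-widths force $\tau(y)\ge1$, and then $\Phi(y)$ has the larger $h$-width, a contradiction. So $\tau(x)>2$, and the $h$-width of $\Phi(x)$ is at most $2$, with equality only if $\tau(x)=3$. Since $\tau(y)<3/2$, the $h$-width of $\Phi(y)$ is at least $2$, with equality only if $\tau(y)=0$. Both equalities must hold, which proves the claim.

*Step 3: for $x\in C_\infty$, $n\le\infty$ and $N<\infty$,*
$$F(x)[N]\dot-F(y_n)[N]=\begin{cases}\{Ne\},&\text{if }n<\infty,\ n\text{ divides }N\text{ and }x\in C_n,\\\emptyset,&\text{otherwise.}\end{cases}\tag{4.2}$$
Let $v$ belong to the left side. Both $\Phi(x)$ and $\Phi(y_n)=\{(0,0),(\alpha_n,0),(1,2)\}$ lie in the plane spanned by $e,u$, and both have $\min h=0$ and $\max h=2$. Apply (4.1) to $v/N$, with $\psi=\pm h$ and with all $\psi$ vanishing on that plane. This gives $v=we$ for some $w\in\mathbb R$.

The functional $h$ has the same minimum on $v+F(y_n)[N]$ and on $F(x)[N]$, and it has a unique minimizer on $\mathbb B$. Comparing the two sets of minimizers gives
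$$w+\{0,\alpha_n\}[N]\subseteq\{s:(s,0)\in\Phi(x)\}[N].$$
Thus $w$ and $w+N\alpha_n$ are values of words of length $N$ that use no letter of any block $(k,k)$ with $x\notin C_k$. Apply Lemma 3.2(ii), with $\pi$ the coefficient of $\alpha_n$. The only block that can satisfy $\pi(z_\beta)=n_\beta$ is $(n,n)$, so the second word consists of copies of it. Hence $n<\infty$, $n$ divides $N$, and $x\in C_n$. Moreover $w+N\alpha_n=(N/n)(n+n\alpha_n)$, so $w=N$.

Conversely, let $n<\infty$ and $x\in C_n$. It suffices to prove
$$ne+\Phi(y_n)[n]\subseteq\Phi(x)[n],$$
because we can then add $n\rho\mathbb B$ and apply Lemma 2.1(i). A point on the left has the form $(n+k+j\alpha_n,\,2k)$ with $j,k\ge0$ and $j+k\le n$. If $k=0$, it is supplied by the block $(n,j)$, whose letters all lie at height $0$ because $\delta_n(x)=0$. If $k\ge1$, we use
$$\Phi(x)[n]\supseteq\big(\{p,q\}[n-k]+[-kL,kL]\big)\times\{2k\}.$$
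The first factor is an interval because $q-p\le2L$. It contains $[0,2n]$ because $p<0$ and $q,L>2$. Since $0\le n+k+j\alpha_n\le2n$, this proves (4.2).

*Step 4: conclusion.* For $N<\infty$, Steps 2 and 3 show that an inclusion $v+F_N(y)\subseteq F_N(x)$ with $\ell(v)>0$ exists exactly when
$$x\in\bigcup_{n\mid N}C_n=C_N,$$
and that one can then take $v=e$. The same statement holds for $N=\infty$. Indeed, Step 2 forces $x\in C_\infty$, and for every such $x$,
$$e+\Phi(y_1)=\{(1,0),(1+\alpha_1,0),(2,2)\}\subseteq\operatorname{co}\Phi(x).$$
Each of the sets $\frac12e+K$ and $\epsilon'e+\operatorname{int}K$, $0\le\epsilon'\le\frac12$, contains $e$ and lies in $\{\ell>0\}$. Therefore $E^N(\frac12)=W^N(\epsilon')=U_N$. □

Theorem 4.1 also determines all possible Painlevé-Kuratowski limits.

**Corollary 4.2.** *Let $d$, $\epsilon$ and $G$ be as in Theorem 4.1, and let $U,Z_1,Z_2\subseteq G$. There is a continuous map $F$ with nonempty compact values such that*
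$$E^\infty(\epsilon)=U,\qquad\operatorname{Li}E^N(\epsilon)=Z_1,\qquad\operatorname{Ls}E^N(\epsilon)=Z_2$$
*if and only if $U$ is open in $G$, the sets $Z_1,Z_2$ are closed, and $\emptyset\ne U\subseteq Z_1\subseteq Z_2$.*

*Proof.* Necessity follows from Theorem 4.1 and the closedness of lower and upper limits. For sufficiency, take $U_1=G$ and $U_\infty=U$. Let $U_N$ be the open $1/N$-neighborhood in $G$ of $Z_2$ when $N$ is prime, and of $Z_1$ when $N$ is composite. This family satisfies Theorem 4.1(ii) and has the required limits. □

**Example 4.3.** Let $Y=\mathbb R^2$ and $G=[0,1]$. Take $U_N=G$ when $N$ is $1$ or a prime, and $U_N=[0,\frac12)$ otherwise. The point $1$ is then a weak $m$-minimal solution of $(\mathrm{SOP}^N)$ exactly when $N$ is $1$ or a prime. Alternatively, take $U_N=G$ for all finite $N$, and let $U_\infty$ be an arbitrarily short open interval. Every feasible point then solves every averaged problem, but only the points of $U_\infty$ solve the convexified one.

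**Remark 4.4.** (i) Theorem 4.1 produces sets $W^1(\epsilon)$ that are not closed, whereas [6, Corollary 4.7] would imply closedness. That corollary rests on the continuity of $(x,y)\mapsto I_e^m(F(x),F(y))$, stated in [6, Lemma 4.4], which requires further hypotheses. For $F(x)=[0,|x|]e$ on $X=\mathbb R$, this function is $0$ when $x=y$ and $+\infty$ when $|x|>|y|$. We use neither statement.

(ii) Some assumption on $G$ is needed in Theorem 4.1. For fixed $x,y$, the finite $N$ at which $y$ dominates $x$ in the sense of Definition 2.3 are closed under addition. So on a finite feasible set the solution sets are eventually periodic. We do not know whether Theorem 4.1(i) and (ii) remain equivalent for $d=1$.

## 5. Scalarization and convergence for finite values

In this section $A\subseteq Y$ has $s$ elements, $1\le s<\infty$, and $B\subseteq Y$ is nonempty and compact. The *rational convex hull* of $B$ is $\operatorname{co}_{\mathbb Q}B=\bigcup_M\frac1MB[M]$. For $M\in\mathbb N$ put
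$$R_M=\{w:w+Ma\in B[M]\ \text{ for all }a\in A\},$$
$$T_M=\{w:w+(M-1)a+a'\in B[M]\ \text{ for all }a,a'\in A\}.$$
Then $D_M\subseteq T_M\subseteq R_M$. Since $A$ is finite, passing to a common denominator gives
$$\operatorname{co}_{\mathbb Q}B\dot-A=\bigcup_M\tfrac1MR_M.\tag{5.1}$$
The next lemma uses the pigeonhole argument customary in the theory of iterated sumsets; compare [11, 13].

**Lemma 5.1.** *(i) If $N\ge sM$, then $D_N+R_M\subseteq D_{N+M}$.*

*(ii) If $w\in T_M$ and $j\ge s^2M$ is an integer, then $jw\in D_{jM}$.*

*Proof.* (i) Among $N+M$ elements of $A$, one occurs at least $M$ times. Hence $A[N+M]=A[N]+MA$, which gives the inclusion.

(ii) In a sum of $jM$ elements of $A$, some element $a^*$ occurs at least $sM^2$ times. Arrange the other terms, as far as possible, in groups of $M$ equal elements. Fewer than $sM$ terms are left over. Complete each of them to a group with $M-1$ copies of $a^*$. The number of unused copies of $a^*$ is divisible by $M$, so they also form groups. We obtain $j$ groups, each with a sum of the form $(M-1)a+a'$. Adding $w$ to each of these sums places it in $B[M]$. □

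**Theorem 5.2.** *Let $A$ be finite and $B$ compact, both nonempty. If $T_M=\emptyset$ for all $M$, then $I_N=+\infty$ for all $N$. Otherwise, put*
$$\lambda=I_e^m(A,\operatorname{co}_{\mathbb Q}B),\qquad g=\gcd\{M:R_M\ne\emptyset\}.$$
*Then the following assertions hold.*

*(i) $S$ consists of multiples of $g$ and contains all large multiples of $g$.*

*(ii) $I_N\ge N\lambda$ for all $N$, and $I_N/N\to\lambda$ as $N\to\infty$ in $S$.*

*(iii) If $B$ is also finite, then $I_N-N\lambda$ is bounded on $S$.*

*Proof.* The inclusion $D_M\subseteq T_M$ and Lemma 5.1(ii) show that $S\ne\emptyset$ if and only if some $T_M$ is nonempty. Assume this from now on.

(i) Since $D_N\subseteq R_N$, the number $g$ divides every element of $S$. If $R_M\ne\emptyset$, choose $N\in S$ with $N\ge sM$. Lemma 5.1(i) gives $N+M\in S$, so $\gcd S$ divides $M$. Hence $\gcd S=g$.

(ii) The lower bound follows from $D_N\subseteq R_N$ and (5.1). For $w\in R_M$, Lemma 5.1(i) gives
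$$I_{N+M}\le I_N+\varphi(w)\qquad(N\ge sM).\tag{5.2}$$
Iterating this in each residue class modulo $M$ that meets $S$, we get $\limsup_{N\in S}I_N/N\le\varphi(w/M)$. By (5.1), the infimum of the right side over $M$ and $w$ is $\lambda$.

(iii) We first show that the semigroup $\mathcal R=\{(M,w):M\in\mathbb N,\ w\in R_M\}$ is finitely generated. As in [12], the finiteness comes from Dickson's lemma: a set of nonnegative integer vectors has finitely many minimal elements in the coordinatewise order.

Consider the nonnegative integer matrices $(n_{ab})_{a\in A,b\in B}$ for which
$$\Big(\sum_bn_{ab},\ \sum_bn_{ab}(b-a)\Big)$$
does not depend on $a$. They are the nonnegative elements of a subgroup of $\mathbb Z^{A\times B}$. They are therefore generated by the finitely many minimal nonzero ones. The displayed map is additive and sends them onto $\mathcal R\cup\{(0,0)\}$.

Let $(M_i,w_i)$, $1\le i\le r$, generate $\mathcal R$. By (5.1), $\operatorname{co}_{\mathbb Q}B\dot-A$ is the rational convex hull of the points $w_i/M_i$. Hence $\lambda=\varphi(v^*)$ for some convex combination $v^*=\sum\theta_iw_i/M_i$ with real coefficients.

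Choose $N_1\ge s\max M_i$ such that all multiples of $g$ from $N_1$ on belong to $S$. For $N\in S$ with $N\ge N_1$, put
$$k_i=\lfloor\theta_i(N-N_1)/M_i\rfloor,\qquad n=N-\sum k_iM_i.$$
Then $n$ is a multiple of $g$ in $[N_1,N_1+\sum M_i]$, so $I_n$ is bounded independently of $N$. Also $\sum k_iw_i=Nv^*+O(1)$. Repeated use of Lemma 5.1(i) gives $D_n+\sum k_iw_i\subseteq D_N$. Therefore
$$I_N\le I_n+\varphi\Big(\sum k_iw_i\Big)=N\lambda+O(1).\qquad\square$$

On the real line we obtain an exact counterpart of Theorem 3.3.

**Theorem 5.3.** *Let $Y=\mathbb R$, $K=\mathbb R_+$ and $e=1$. A sequence $(a_N)$ in $\mathbb R\cup\{+\infty\}$ equals $(I_N(A,B))$ for some nonempty finite sets $A,B$ if and only if it is subadditive and there are $P\in\mathbb N$ and $\lambda\in\mathbb R$ with*
$$a_{N+P}=a_N+P\lambda\quad\text{for all large }N.\tag{5.3}$$

*Proof.* Let $A,B$ be finite. If $S=\emptyset$, then (5.3) is trivial. Otherwise, keep the notation of the previous proof. Since $\varphi(w)=-w$, we may assume $\lambda=-w_1/M_1=\min_i(-w_i/M_i)$.

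For $N\in S$, the set $D_N$ is a finite subset of $R_N$. So $I_N-N\lambda$ is a sum, with repetitions, of the nonnegative numbers $-w_i-M_i\lambda$. Such sums take finitely many values below any bound. By (5.2), $I_N-N\lambda$ is eventually nonincreasing, and thus eventually constant, in each residue class modulo $M_1$ that meets $S$. In the other classes $I_N=+\infty$. This proves (5.3) with $P=M_1$.

Conversely, let $(a_N)$ be subadditive and satisfy (5.3). After replacing $P$ by a multiple, we may assume that $P\ge2$ and that (5.3) holds for all $N\ge P-1$. Choose $\alpha$ outside the $\mathbb Q$-span $V_0$ of $\lambda$ and the finite $a_n$. Let $V=V_0\oplus\mathbb Q\alpha$, let $\pi$ be the coefficient of $\alpha$, and put $A=\{0,\alpha\}$. Apply Lemma 3.1 to the pairs
$$(n,\,-a_n+j\alpha),\qquad n\le2P-2,\quad a_n<\infty,\quad0\le j\le n,$$
together with the two *special* pairs $(P,-P\lambda)$ and $(P,-P\lambda+P\alpha)$. The resulting set $B$ is finite.

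We first show that $-a_N\in D_N$ whenever $a_N<\infty$. This is clear for $N\le2P-2$. Otherwise write $N=n+kP$ with $P-1\le n\le2P-2$, so that $a_N=a_n+kP\lambda$. Every integer in $[0,N]$ has the form $j+k'P$ with $0\le j\le n$ and $0\le k'\le k$. So each point of $-a_N+A[N]$ is the value of one nonspecial block of length $n$ together with $k$ special blocks.

Now let $w\in D_N$. Lemma 3.2(ii) gives $w\in V_0$. Put $j=\min\{N,P-1\}$. By Lemma 3.2(i), $w+j\alpha$ is the value of a complete word of length $N$. Since $j<P$, this word does not contain the second special block. Suppose that it contains the first special block $k$ times, and that its nonspecial blocks have total length $n$. Then $N=n+kP$ and $n\ge j\ge1$, and subadditivity gives
$$w\le-a_n-kP\lambda.$$
If $k=0$, the right side is $-a_N$. If $k\ge1$, then $n\ge j=P-1$, and the right side is again $-a_N$ by (5.3). In both cases $a_N<\infty$ and $w\le-a_N$. Hence $I_N=a_N$ for all $N$. □

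Theorem 5.2 identifies both Painlevé-Kuratowski limits for finite problems. Fix $\epsilon\ge0$. Write $y\prec x$ if the pair $(A,B)=(F(y),F(x))$ has some $T_M\ne\emptyset$ and satisfies $I_e^m(A,\operatorname{co}_{\mathbb Q}B)<-\epsilon$. Let $g(y,x)$ be the corresponding number $g$.

**Corollary 5.4.** *Suppose that $G$ and all values of $F$ are finite. Then*
$$\operatorname{Li}W^N(\epsilon)=\bigcap_{N\in\mathbb N}W^N(\epsilon)=\{x\in G:\text{there is no }y\prec x\},$$
$$\operatorname{Ls}W^N(\epsilon)=\{x\in G:\text{there is no }y\prec x\text{ with }g(y,x)=1\}.$$

*Proof.* We have $x\notin W^N(\epsilon)$ if and only if $I_N(F(y),F(x))<-N\epsilon$ for some $y\in G$. By Theorem 5.2, for a given $y$ this holds for some $N$ exactly when $y\prec x$. It then holds for all large multiples of $g(y,x)$, and only for multiples of $g(y,x)$. This proves the first formula and the inclusion $\subseteq$ in the second. If $g(y,x)>1$ for every $y\prec x$, then $x\in W^N(\epsilon)$ for all large primes $N$, which gives the reverse inclusion. □

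The last example shows that the rational hull, the condition on $T_M$ and the restriction to the line are all needed.

**Example 5.5.** In (i) and (ii), let $Y=\mathbb R$, $K=\mathbb R_+$ and $e=1$.

(i) Let $A=\{0,1\}$ and $B=\{0,1,r\}$ with $r>1$. Then $S=\mathbb N$ and $I_e^m(\operatorname{co}A,\operatorname{co}B)=1-r$. If $r$ is rational, Theorem 5.2 gives $I_N=N(1-r)+O(1)$. If $r$ is irrational, write $w\in D_N$ as $i+jr$ with nonnegative integers $i,j$. The condition $w+N\in B[N]$ forces $i+N+j\le N$. Hence $D_N=\{0\}$ and $I_N=0$ for all $N$.

(ii) Let $A=\{0,1,3\}$ and $B=\{0,2,3\}$. These sets have the same rational convex hull, and $D_N\subseteq\{0\}$ by Lemma 2.1(ii). Since $1\in A[N]\setminus B[N]$, we have $I_N=+\infty$ for all $N$.

(iii) Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $e=(1,1)$. Take $A=\{0\}$ and $B=\{(1-\theta,\theta-1),(-\theta,\theta)\}$ with $\theta\in(0,1)$ irrational. Then $I_N=\operatorname{dist}(N\theta,\mathbb Z)$, so the bounded term in Theorem 5.2(iii) need not be eventually periodic when $d\ge2$.

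## References

1. D. Kuroiwa, Some duality theorems of set-valued optimization with natural criteria, *Proc. Int. Conf. Nonlinear Anal. Convex Anal.*, World Scientific, 1999, 221–228.
2. A. A. Khan, C. Tammer, C. Zălinescu, *Set-valued optimization*, Springer, 2015.
3. E. Karaman, M. Soyertem, İ. Atasever Güvenç, D. Tozkan, M. Küçük, Y. Küçük, Partial order relations on family of sets and scalarizations for set optimization, *Positivity*, **22** (2018), 783–802.
4. Y. Han, K. Zhang, N. J. Huang, The stability and extended well-posedness of the solution sets for set optimization problems via the Painlevé-Kuratowski convergence, *Math. Meth. Oper. Res.*, **91** (2020), 175–196.
5. Q. H. Ansari, N. Hussain, P. K. Sharma, Convergence of the solution sets for set optimization problems, *J. Nonlinear Var. Anal.*, **6** (2022), 165–183.
6. T. Li, M. Yang, Scalarization, convergence and well-posedness in set optimization, *J. Ind. Manag. Optim.*, **22** (2026), 1194–1213.
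7. R. M. Starr, Quasi-equilibria in markets with non-convex preferences, *Econometrica*, **37** (1969), 25–38.
8. W. R. Emerson, F. P. Greenleaf, Asymptotic behavior of products $C^p=C+\dots+C$ in locally compact abelian groups, *Trans. Amer. Math. Soc.*, **145** (1969), 171–204.
9. M. Fradelizi, M. Madiman, A. Marsiglietti, A. Zvavitch, The convexification effect of Minkowski summation, *EMS Surv. Math. Sci.*, **5** (2018), 1–64.
10. M. Meyer, Finite convexification by Minkowski summation, arXiv:2610.26744.
11. A. G. Khovanskii, Newton polyhedron, Hilbert polynomial, and sums of finite sets, *Funct. Anal. Appl.*, **26** (1992), 276–281.
12. M. B. Nathanson, I. Z. Ruzsa, Polynomial growth of sumsets in abelian semigroups, *J. Théor. Nombres Bordeaux*, **14** (2002), 553–560.
13. A. Granville, G. Shakan, A. Walker, Effective results on the size and structure of sumsets, arXiv:2105.09181.
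14. J. Fox, N. Kravitz, S. Zhang, Finer control on relative sizes of iterated sumsets, arXiv:2506.05691.
15. J. Schmeling, P. Shmerkin, On the dimension of iterated sumsets, arXiv:0906.1537.
16. G. Aubrun, I. Nechita, Stochastic domination for iterated convolutions and catalytic majorization, *Ann. Inst. H. Poincaré Probab. Statist.*, **45** (2009), 611–625.
17. T. Fritz, The asymptotic comparison of random walks on topological abelian groups, arXiv:2004.13655.
18. S. D. Kominers, An improved bound for sumsets of thick compact sets via the Shapley-Folkman theorem, arXiv:2604.04889.
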